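# A multi-radius squared Wasserstein-2 method with the optimal error rate for models with uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the averaged squared Wasserstein-2 ($W_2$) distance between two models with uncertainty can be evaluated from $N$ observations. The models have $n$ inputs and $d$ outputs. As in the work of Xia and Shen, they are bounded and are Lipschitz in the input for each value of the latent variable. Up to logarithmic factors, the optimal error is $N^{-1/\kappa}$ with
$$\kappa=n+\max\{2-n/d,\ (d-1)/2\}.$$
The bound of Xia and Shen corresponds to $\kappa=n+\max\{d,4\}$. The new rate is polynomially faster for every $n$ and $d$, and their local loss cannot attain it with any neighborhood size. For $d\le4$ it is also faster than the rate at which a conditional mean can be learned.

## 1 Introduction

In uncertainty quantification (UQ), the output of a system often depends on unobserved variables. A surrogate model must then reproduce a whole output distribution at each input. Measuring the quality of such a surrogate is difficult, because a data set usually contains only one output per input.

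Xia and Shen [1] consider a true model and a surrogate,
$$y=f(x,\omega),\qquad \hat y=\hat f(x,\hat\omega),\qquad x\in D\subseteq\mathbb R^n,\quad y,\hat y\in\mathbb R^d, \tag{1}$$
where $\omega,\hat\omega$ are latent. Write $\mu_x,\hat\mu_x$ for the output laws at $x$ and $\nu$ for the input law. The quantity of interest is
$$T=\int_D W_2^2(\mu_x,\hat\mu_x)\,\nu(\mathrm dx). \tag{2}$$
Their local loss $T^{\rm loc}_\delta$ averages, over the observed inputs, the squared $W_2$ distance between the two empirical output laws in a neighborhood of radius $\delta$. If the outputs are bounded by $\sqrt M$ and are $L$-Lipschitz in $x$, their main theorem [1, Theorem 4.3] gives
$$\mathbb E|T^{\rm loc}_\delta-T|\le \frac{4M}{\sqrt N}+8CM\,\mathbb E\,h(N(x,\delta),d)+8\sqrt M L\delta. \tag{3}$$
Here $N(x,\delta)$ counts the neighbors of $x$, and $h(m,d)$ is of order $m^{-1/\max\{d,4\}}$ up to a logarithm. For uniform inputs, the best $\delta$ gives $N^{-1/(n+\max\{d,4\})}$ up to logarithms. Later versions treat heterogeneous noise [2] and entropic regularization [3].

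The quantity (2) is also studied as a conditional optimal transport value. Lin, Gao, Blanchet and Glynn [4] obtain $N^{-1/(n+\max\{d,2\})}$, up to a logarithm, under a weaker Lipschitz condition in $W_1$. Without inputs, the empirical quadratic cost converges at the rate $m^{-2/\max\{d,4\}}$ up to a logarithm [5, 6]. Balancing this against the radius $\delta$ leads to $N^{-1/(n+\max\{2,d/2\})}$.

Faster rates are known under further hypotheses, such as accurate nuisance estimates [7] or smooth positive densities and smooth potentials [8]. The optimal $W_1$ rates for estimating the laws $\mu_x$ themselves are given in [9].

This paper makes three contributions: i) we construct an estimator of $T$ that improves all of the above rates for Lipschitz models, in every pair of dimensions; ii) we prove that its rate is optimal up to logarithms; and iii) we give a simple formula for scalar outputs, and show that retuning $T^{\rm loc}_\delta$ cannot achieve the optimal rate.

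## 2 Results

### 2.1 Multi-radius squared $W_2$ loss function

Rescaling the outputs and the input norm makes $M=L=1$, and we use this normalization throughout. From the first half of the data we construct, for each $x$, a pair of Kantorovich potentials $(\phi_x,\psi_x)$. On the second half, indexed by $I$, we compute
$$\widehat T=\frac1{|I|}\sum_{i\in I}\Big(\|Y_i\|^2+\|\hat Y_i\|^2-2\phi_{X_i}(Y_i)-2\psi_{X_i}(\hat Y_i)\Big). \tag{4}$$
Evaluating estimated potentials on held-out data is the method of Ji, Lei and Spector [7]. The new part is the choice of the potentials, which uses many neighborhood radii at once (Subsection 4.2).

### 2.2 Error rates

The optimal rate is $N^{-1/\kappa}$ up to logarithms, where
$$\kappa=n+\max\Big\{2-\frac nd,\ \frac{d-1}2\Big\}. \tag{5}$$
In the table, an entry $k$ stands for the rate $N^{-1/k}$, so smaller entries are better. The first four rows have the dimensions of the examples in [1].

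| $(n,d)$ | Bound (3) | Bound in [4] | Lower bound for $T^{\rm loc}_\delta$ | Optimal $\kappa$ |
|---|---|---|---|---|
| $(1,1)$ | 5 | 3 | 3 | 2 |
| $(3,1)$ | 7 | 5 | 5 | 3 |
| $(6,1)$ | 10 | 8 | 8 | 6 |
| $(4,4)$ | 8 | 8 | 6 | 5.5 |
| $(2,2)$ | 6 | 4 | 4 | 3 |
| $(3,3)$ | 7 | 6 | 5 | 4 |
| $(1,4)$ | 5 | 5 | 3 | 2.75 |

For $d\le4$ we have $\kappa<n+2$. Thus $T$ can be estimated faster than the Lipschitz regression rate $N^{-1/(n+2)}$.

### 2.3 Scalar outputs

For $d=1$ we replace (4) by
$$\widehat T=4+\frac2N\sum_{i=1}^N(Y_i^2+\hat Y_i^2)-\int_{-2}^2\min_{p\in\mathcal L}\frac1N\sum_{i=1}^N\Big(|Y_i-p(X_i)|+|s-\hat Y_i-p(X_i)|\Big)\mathrm ds, \tag{6}$$
where $\mathcal L$ is the set of $1$-Lipschitz functions $D\to[-3,3]$. Each minimum is a linear program in the values $p(X_i)$. No neighborhood size has to be chosen.

## 3 Discussion

The following heuristic explains the term $2-n/d$. Changing the input by $\delta$ moves every output by at most $\delta$, so mass can be redistributed only along chains of short steps. The distance $W_2^2$ responds nonsmoothly when two nearly optimal potentials drift apart along such a chain. We show that, beyond an allowance of order $\epsilon$ per step, the drift is at most of order $\epsilon(\delta/\epsilon)^d$. It reaches order one at $\delta=\epsilon^{1-1/d}$, and only at that radius are $\epsilon^{-2}$ neighbors needed. A version of Whitney's arc [10] shows that this much drift can occur.

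The result has limitations. The logarithmic factors are not determined. For $d\ge2$ the estimator searches an exponentially large set, so an efficient algorithm remains to be found. Upper bounds for $M$ and $L$ must be known. Like (3), the result concerns a fixed pair of models.

## 4 Methods

### 4.1 Error bounds for the averaged squared $W_2$ distance

**Definition 4.1.** For probability measures $\mu,\hat\mu$ on the closed unit ball $\mathbb B\subset\mathbb R^d$, $W_2^2(\mu,\hat\mu)$ is the minimum of $\int\|y-z\|^2\mathrm d\pi$ over their couplings $\pi$.

We use the assumptions of [1], with inputs in $D=[0,1]^n$ and an arbitrary input norm $|\cdot|_x$.

**Assumption 4.2.** The observations $(X_i,Y_i,\hat Y_i)$, $i\le N$, are independent copies of $(X,f(X,\omega),\hat f(X,\hat\omega))$, where $X$ has an arbitrary law $\nu$ on $D$, and:

1. $f$ and $\hat f$ take values in $\mathbb B$.
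2. $f(\cdot,\omega)$ and $\hat f(\cdot,\hat\omega)$ are $1$-Lipschitz for all $\omega,\hat\omega$.
3. Each of $\omega,\hat\omega$ is independent of $X$.

Below, $N$ is sufficiently large and $\ell=\log N$. The constants $c,C>0$ depend only on $n$, $d$ and the input norm.

**Theorem 4.3.** *Let $n,d\ge1$, and let $\kappa$ be given by (5).*

*(a) Under Assumption 4.2,*
$$\mathbb E|\widehat T-T|\le C\ell^{C}N^{-1/\kappa}.$$

*(b) For every estimator $T'$, there are models satisfying Assumption 4.2 with*
$$\mathbb E|T'-T|\ge c\,\ell^{-C}N^{-1/\kappa}.$$
*This holds even if $\nu$ is uniform and $\hat\mu_x$ is known and independent of $x$.*

For $d=1$, part (a) holds in a sharper form.

**Theorem 4.4.** *Let $d=1$. Under Assumption 4.2, the estimator (6) has expected absolute error at most $CN^{-1/2}$ for $n=1$, $C\ell N^{-1/2}$ for $n=2$, and $CN^{-1/n}$ for $n\ge3$.*

**Proposition 4.5.** *For every $\delta>0$, there are models satisfying Assumption 4.2 with*
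$$\mathbb E|T^{\rm loc}_\delta-T|\ge cN^{-1/(n+\max\{2,d/2\})}.$$

Supplements S1 and S2 prove Theorem 4.3(a) for $d\ge2$. The other statements are proved in Supplements S3–S5.

### 4.2 Structure of the estimator

Let $d\ge2$ and $\Lambda=\ell^6$. Given an accuracy $\epsilon\in[1/N,1]$, the *levels* are the powers of two $u=1,2,\dots,U$. The top level $U$ and an exponent $b$ are chosen as follows.

- For $d\le4$, $U$ is the largest power of two not exceeding $\epsilon^{-1/d}$, and $b=d(5-d)/2$.
- For $d\ge5$, $U$ is the largest power of two not exceeding $\epsilon^{-1/2}$, and $b=1$.

Set
$$\Theta_u=u^b\epsilon^{(5-d)/2},\qquad m_u=\lceil\Lambda^d\Theta_u/\epsilon^2\rceil. \tag{7}$$

There is one *phase* for each $\epsilon=1,\frac12,\frac14,\dots$ with $\epsilon\ge1/N$. Divide the first half of the data into equal batches, two per phase. A phase is *feasible at $x$* if, for every level $u$, both of its batches have at least $m_u$ inputs within distance $u\epsilon/\Lambda$ of $x$.

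At a given $x$, start from a fine finite net of pairs of potentials. In each phase, estimate the differences between their dual objectives by Proposition S4. Discard the pairs whose estimate exceeds the smallest one by more than $\epsilon/2$. Stop at the first infeasible phase, or after the last phase, and let $(\phi_x,\psi_x)$ be the first surviving pair.

## S1 Analysis of the Kantorovich potentials

### S1.1 Dual pairs

Write $\mu\phi=\int\phi\,\mathrm d\mu$. Let $\Phi$ be the set of pairs $(\phi,\psi)$ of convex $1$-Lipschitz functions on $\mathbb R^d$ with $\phi(0)=0$, $0\le\psi(0)\le1$, and
$$F(y,z):=\phi(y)+\psi(z)-y\cdot z\ge0\quad\text{on }\mathbb B^2.$$
Then $F\le4$ on $\mathbb B^2$. Kantorovich duality [11, Theorem 5.10], with conjugates taken over $\mathbb B$, gives
$$W_2^2(\mu,\hat\mu)=\mu\|\cdot\|^2+\hat\mu\|\cdot\|^2-2\min_\Phi(\mu\phi+\hat\mu\psi).$$
The *regret* of a pair is the excess of $\mu\phi+\hat\mu\psi$ over this minimum. It equals $\int F\,\mathrm d\pi$ for any optimal coupling $\pi$.

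Let $\operatorname{clip}_t$ denote truncation to $[-t,t]$. A *link* between two pairs in $\Phi$ is a function $a=\operatorname{clip}_t(\phi-\phi')$, together with its *gap* $\Gamma_a=F+F'$. Links are $2$-Lipschitz. For points of $\mathbb B$,
$$|a(y)-a(y')|\le\Gamma_a(y,z)+\Gamma_a(y',z')+(y-y')\cdot(z-z'), \tag{S1}$$
$$\Gamma_a(y,z'')\le\Gamma_a(y,z)+\Gamma_a(y',z')+2\|y-y'\|\,\|z''-z\|\quad\text{for }z''\in[z,z']. \tag{S2}$$

To prove (S1), add $\phi(y)-\phi(y')\le F(y,z)+z\cdot(y-y')$ to the corresponding bound for $\phi'(y')-\phi'(y)$. Then exchange $\phi$ and $\phi'$, and note that truncation is a contraction. Inequality (S2) follows from convexity in $z$ and the identity
$$F(y,z')+F(y',z)=F(y,z)+F(y',z')+(y-y')\cdot(z-z').$$

We also use Minty's coordinates $s=y+z$ and $s'=y'+z'$, in which
$$(y-y')\cdot(z-z')\le\min\{\|y-y'\|\,\|s-s'\|,\ \|s-s'\|^2/4\}. \tag{S3}$$

### S1.2 Convex functions modulo slowly varying functions

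The first lemma encodes a convex function by its proximal points, in the spirit of the classical entropy bounds [12, 13].

**Lemma S1.** *Let $d\ge2$, $u\ge1$ and $0<\eta\le1$. The convex $1$-Lipschitz functions with $|\phi(0)|\le1$ can be divided into at most*
$$\exp\big(Cu\eta^{-(d-1)/2}\log^2(2u/\eta)\big)$$
*classes with the following property. If $g$ is the difference of two functions in one class, then $g-\operatorname{clip}_{C_0\eta}(g)$ is $C/u$-Lipschitz on $\mathbb B$. Here $C_0\ge2$ depends only on $d$.*

*Proof.* Add $\|y\|^2/2$ to every function. This leaves their differences unchanged.

**The classes.** There is a set $\Sigma\subset13\mathbb B$ of at most $Cu\eta^{-(d-1)/2}\log(2u/\eta)$ points that comes within $\sqrt\eta$ of every segment of length $1/u$ in $12\mathbb B$. Indeed, it suffices to meet the tubes of radius $\sqrt\eta/2$ around a net of $(2u/\eta)^C$ such segments. Each tube has volume at least $cu^{-1}\eta^{(d-1)/2}$, so random points succeed by a union bound.

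For $s\in\Sigma$, let $y_s$ minimize $\phi(y)+\|y-s\|^2/2$. Then $\|y_s\|\le C$ and $z_s=s-y_s\in\partial\phi(y_s)$. Classify $\phi$ by the values $(y_s,\phi(y_s))_{s\in\Sigma}$, rounded to precision $\eta$. If $\phi'$ is in the class of $\phi$, then for $y\in5\mathbb B$,
$$\phi'(y_s)\le\phi(y_s)+C\eta,\qquad \phi'(y)\ge\phi(y_s)+z_s\cdot(y-y_s)-C\eta. \tag{S4}$$
Put $g=\phi-\phi'$.

**A pointwise bound.** Call $z$ a $\theta$-subgradient at $y$ if $\phi(y+v)\ge\phi(y)+z\cdot v-\theta$ for all $v$. Suppose the $\theta$-subgradients at $y\in5\mathbb B$ contain a segment $I\subset7\mathbb B$ of length $4/u$. We claim that
$$|g(y)|\le\theta+C\eta. \tag{S5}$$

First choose $s=y+z+e\in\Sigma$ with $z\in I$ and $\|e\|\le\sqrt\eta$, and put $v=y_s-y$. Then $z_s=z+e-v$ and $(e-v)\cdot v\le\eta/4$. The second inequality of (S4) gives $\phi'(y)\ge\phi(y)-\theta-C\eta$.

Next take $z'\in\partial\phi'(y)$ and $z\in I$ with $\|z-z'\|\ge2/u$. Choose $s=y+z'+t(z-z')+e\in\Sigma$ with $0\le t\le1/2$ and $\|e\|\le\sqrt\eta$. Put $v=y_s-y$ and $\Delta=\phi(y_s)-\phi(y)-z'\cdot v$. Then
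$$\Delta\le(z_s-z')\cdot v\le t(\Delta+\theta)+\eta/4,$$
so $\Delta\le\theta+\eta/2$. Hence $\phi'(y)\le\phi'(y_s)-z'\cdot v\le\phi(y)+\theta+C\eta$. This proves (S5).

**The Lipschitz bound.** Fix $y^*\in\mathbb B$. Let $h$ be the infimum of the radii $r$ for which $\partial\phi(\bar B(y^*,r))$ has diameter at least $8/u$. Strong convexity gives $h\le4/u$.

Let $y\in\bar B(y^*,h)$, $z\in\partial\phi(y)$ and $h<r\le5$. There are $y_0\in\bar B(y^*,r)$ and $z_0\in\partial\phi(y_0)$ with $\|z_0-z\|\ge4/u$. The vector $z_0$ is a $2r\|z_0-z\|$-subgradient at $y$. By convexity, the initial part of $[z,z_0]$ of length $4/u$ consists of $8r/u$-subgradients. Letting $r\downarrow h$ in (S5) gives
$$|g|\le8h/u+C\eta\quad\text{on }\bar B(y^*,h).$$

Take $C_0=C+8$. If $|g(y^*)|>C_0\eta$, then $h>u\eta$, so $|g|\le C_0h/u$ on this ball. There $\phi$ is within $8h/u$ of an affine function, and hence $\phi'$ is within $Ch/u$ of the same function. By convexity, both have subgradients within $C/u$ of its slope on $B(y^*,h/2)$.

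Thus $g$ is locally $C/u$-Lipschitz wherever $|g|>C_0\eta$. The continuous function $g-\operatorname{clip}_{C_0\eta}(g)$ vanishes elsewhere, which proves the lemma. ∎

### S1.3 Drift along chains

Connectivity of supports is known to constrain Kantorovich potentials [14, 15]. We need a finite-scale form of this principle, which we prove by a covering argument of Sard type.

Fix $\epsilon\in[1/N,1]$ and $u\ge1$ with $\delta:=u\epsilon\le1$. Let $\lambda$ be a probability distribution on a finite family of links, and put
$$\Gamma=\mathbb E_\lambda\Gamma_a\le8,\qquad \rho(y,y')=\mathbb E_\lambda|a(y)-a(y')|\le4.$$
Then $\rho$ is a pseudometric, and (S1) and (S2) hold for $\rho$ and $\Gamma$.

Let $V$ be a maximal $\delta$-separated subset of $\mathbb B$. For $q\in V$, let $(y_q,z_q)$ minimize $\Gamma$ over the points of $\mathbb B^2$ with $\|y-q\|\le5\delta$. Put $w_q=\epsilon+\Gamma(y_q,z_q)$.

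Join $q$ and $q'$ by an edge of length $w_q+w_{q'}$ when $\|q-q'\|\le8\delta$. Let $\mathsf d$ be the resulting path metric, whose diameter is at most $C/\delta$. Along an edge, $\|y_q-y_{q'}\|\le18\delta$. Therefore, for all $q,q'$,
$$\|y_q-y_{q'}\|\le9u\,\mathsf d(q,q'). \tag{S6}$$

Write $\rho(q,q')$ for $\rho(y_q,y_{q'})$. Call $q$ *$A$-bad* if some $q'$ has $\mathsf d(q,q')\le2A$ and $\rho(q,q')>240A$.

**Lemma S2.** *There are no $A$-bad vertices if $A>C\epsilon u^d$. For every $A$, all $A$-bad vertices lie within $\rho$-distance $600A$ of a set $\mathcal N_A\subset V$ of size at most $CB(A)$, where*
$$B(A)=\frac\delta A\big(A^{-(d-1)/2}+u^{d-1}\big).$$

*Proof.* For an $A$-bad vertex $q$, put
$$\Sigma_q=\{y+z:\ y,z\in\mathbb B,\ \rho(y_q,y)\le240A,\ \Gamma(y,z)\le38A\}.$$
We first show that $\Sigma_q$ contains segments of total length at least $A/\delta$ whose mutual distances exceed $1/u$.

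Take a path $q=q_0,\dots,q_k$ of length at most $2A$, stopped when $\rho(q_0,\cdot)$ first exceeds $240A$. Let $(y_i,z_i)$ be the point attached to $q_i$, and let $W_i$ be the length of the path up to $q_i$. Put $h_i=\|z_{i+1}-z_i\|$ and $I_i=y_i+[z_i,z_{i+1}]$. By (S1) and (S2), for $z\in[z_i,z_{i+1}]$,
$$\rho(q_i,q_{i+1})\le W_{i+1}-W_i+18\delta h_i,\qquad \Gamma(y_i,z)\le W_{i+1}-W_i+36\delta\|z-z_i\|. \tag{S7}$$
If some $h_i\ge A/\delta$, the initial part of $I_i$ of length $A/\delta$ is the required segment. Otherwise every $I_i$ lies in $\Sigma_q$, and we select a subfamily.

Put $t_i=\rho(q_0,q_i)-10W_i$. Then $t_0=0$, $t_k>220A$, and $t_{i+1}-t_i\le18\delta h_i$. Call $i$ a record if $t_{i+1}>\max_{j\le i}t_j$. The intervals
$$J_i=[t_{i+1}-54\delta h_i,\ t_{i+1}+54\delta h_i],$$
taken over the records, cover $(0,t_k]$. A finite family of intervals has a disjoint subfamily carrying at least half the measure of its union. For such a subfamily, $108\delta\sum h_i\ge110A$.

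Suppose $i<j$ are records and $\operatorname{dist}(I_i,I_j)\le1/u$. Apply (S1) at the two closest points, and use (S3), (S6) and (S7). This gives
$$\rho(q_i,q_{j+1})\le10(W_{j+1}-W_i)+54\delta(h_i+h_j).$$
Hence $0<t_{j+1}-t_{i+1}<t_{j+1}-t_i\le54\delta(h_i+h_j)$, so $J_i$ and $J_j$ meet. The disjoint subfamily therefore gives the required segments.

For $r\le1/(2u)$, the $r$-neighborhood of $\Sigma_q$ has volume at least $c(A/\delta)r^{d-1}$ and lies in $3\mathbb B$. Taking $r=1/(2u)$ gives $A\le C\epsilon u^d$.

Now take $r=\min\{\sqrt A,1/(2u)\}$. If the neighborhoods of $\Sigma_q$ and $\Sigma_{q'}$ meet, then (S1) and (S3) give $\rho(q,q')\le(480+76+1)A$. Comparing volumes shows that a maximal $600A$-separated set of $A$-bad vertices has at most $CB(A)$ elements. ∎

### S1.4 A linear decomposition of links

We use two results from metric geometry.

- **Random partitions [16].** For a metric space with $k\ge2$ points and $A>0$, there is a random self-map $\mathsf c$ with $\mathsf d(q,\mathsf c(q))\le A$ and $\mathbb P(\mathsf c(q)\ne \mathsf c(q'))\le C(\log k)\,\mathsf d(q,q')/A$.
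- **Spanners [17].** Every graph on $k\ge2$ vertices has a subgraph with at most $Ck$ edges in which the ends of each original edge are joined by at most $C\log k$ edges.

For an ordered pair $e=(p,p')$ of vertices, write $a[e]=a(y_p)-a(y_{p'})$.

**Lemma S3.** *There is a random decomposition, simultaneous for all links in the family,*
$$a(y_q)=\sigma_a(q)+\sum_A\sum_{e\in E_A}a[e]f_e(q),\qquad q\in V. \tag{S8}$$
*Here $A$ runs over $O(\ell)$ values $\epsilon2^j\le C\epsilon u^d$ with $j\ge0$. The sets of pairs $E_A$, regarded as disjoint, and the functions $f_e:V\to\{0,\pm1\}$ do not depend on $a$. They satisfy*
$$|E_A|\le CB(A),\qquad \sum_{e\in E_A}|f_e|\le C\ell,\qquad \mathbb E_\lambda|a[e]|\le CA\quad(e\in E_A).$$
*Moreover, for all $q,q'\in V$,*
$$\mathbb E\,\mathbb E_\lambda|\sigma_a(q)-\sigma_a(q')|\le C\ell^2\,\mathsf d(q,q').$$

*Proof.* Let $A=\epsilon,2\epsilon,\dots$ increase until it exceeds both $4$ and the $\mathsf d$-diameter. Draw a random map $\mathsf c_A$ at each scale. At the first scale it is the identity, since every edge has length at least $2\epsilon$. At the last scale take it to be constant.

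Call a vertex $p$ *regular at scale $A$* if $\rho(p,q')\le480A$ whenever $\mathsf d(p,q')\le A$. All vertices are regular at the first and last scales. If $\mathsf c_A(q)$ is not regular, the triangle inequality shows that $q$ is $A$-bad.

Let $p_A(q)=\mathsf c_A(q)$ if this vertex is regular. Otherwise let $p_A(q)$ be a point of $\mathcal N_A$ that is $\rho$-nearest to $q$. In both cases $\rho(q,p_A(q))\le CA$. Up to a constant, which we put into $\sigma_a$, the value $a(y_q)$ is the sum over $A$ of the increments $a[(p_A(q),p_{2A}(q))]$.

If both $\mathsf c_A(q)$ and $\mathsf c_{2A}(q)$ are regular, put the increment into $\sigma_a(q)$. Otherwise $A\le C\epsilon u^d$, and $q$ is within $\rho$-distance $CA$ of $\mathcal N=\mathcal N_A\cup\mathcal N_{2A}$. Let $\varpi$ be a $\rho$-nearest-point map onto $\mathcal N$ that fixes $\mathcal N$. Split off the term
$$a[(\varpi p_A(q),\varpi p_{2A}(q))], \tag{S9}$$
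and put the rest of the increment into $\sigma_a(q)$.

The part put into $\sigma_a(q)$ has $\lambda$-mean absolute value at most $CA$. It depends on $q$ only through $(\mathsf c_A(q),\mathsf c_{2A}(q))$, because an endpoint lying in $\mathcal N$ cancels against (S9). Each scale thus contributes at most $CA\cdot C\ell\,\mathsf d(q,q')/A$ to the last bound of the lemma. There are $O(\ell)$ scales.

Finally, join two points of $\mathcal N$ when their $\rho$-distance is at most $CA$, with $C$ large enough to include all pairs in (S9). Let $E_A$ be the edge set of a spanner of this graph, oriented arbitrarily. Expanding (S9) along a simple path with at most $C\ell$ edges defines $f_e(q)$. ∎

## S2 Proof of Theorem 4.3(a) for $d\ge2$

### S2.1 One phase

Fix $\mu,\hat\mu$ and $\epsilon$, and use the levels and sizes (7), with all $m_u\le N$. A *$u$-sample* consists of $m_u$ independent pairs $(Y_i,Z_i)\in\mathbb B^2$ such that
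$$Z_i\sim\mu,\qquad \|Y_i-Z_i\|\le u\epsilon/\Lambda.$$
Only the $Y_i$ are observed. A *batch* contains a $u$-sample for each level. Samples within a batch may overlap.

**Proposition S4.** *Let $\mathcal S\subset\Phi$ be a finite set whose members have regret at most $4\epsilon$, and fix $(\phi_0,\psi_0)\in\mathcal S$. From two independent batches one can estimate $\mu(\phi-\phi_0)$ within $\epsilon/8$, simultaneously over $\mathcal S$, with probability at least $1-N^{-3}$. The same holds for $\hat\mu(\psi-\psi_0)$, given batches for $\hat\mu$.*

*Proof.* The two assertions have the same proof. Let $P_v$ be the empirical mean over the observed $v$-sample of the second batch. For fixed functions, put
$$\xi_v(r)=P_vr-\mathbb EP_vr,\qquad \operatorname{bias}_v(s)=\mathbb EP_vs-\mu s.$$
We use $O(\ell^2)$ exceptional events, each of probability $O(N^{-4})$.

**Step 1: reduction to one level.** For each level $u\ge2$, we will use the first batch to split every $g=\phi-\phi_0$ as $g=r_u+s_u$, so that
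$$|\xi_v(r_u)|+|\operatorname{bias}_v(s_u)|\le C\ell^4\epsilon/\Lambda\qquad\text{for }v\in\{u/2,u\}. \tag{S10}$$
Put $s_1=g$, $r_1=0$, $s_{2U}=0$ and $r_{2U}=g$. The estimate of $\mu g$ is $\sum_uP_u(s_u-s_{2u})$. Its error is
$$\sum_u\big[\xi_u(r_{2u})-\xi_u(r_u)+\operatorname{bias}_u(s_u)-\operatorname{bias}_u(s_{2u})\big].$$

Two nonzero terms are not covered by (S10). The first satisfies $|\operatorname{bias}_1(g)|\le2\epsilon/\Lambda$.

For the second, bounded convex $1$-Lipschitz functions on $\mathbb B$ have sup-norm metric entropy at most $C\eta^{-d/2}$ at precision $\eta$ [13]. Chaining and the bounded differences inequality give
$$\sup_g|\xi_U(g)|\le C\ell\,m_U^{-2/\max\{d,4\}}\le C\ell\epsilon/\Lambda,$$
since $m_U\ge c\Lambda^d\epsilon^{-\max\{d,4\}/2}$. The total error is therefore at most $C\ell^5\epsilon/\Lambda\le\epsilon/8$. It remains to prove (S10).

**Step 2: reduction to links.** Fix $u$ and put $\delta=u\epsilon$. For dyadic $\eta\in[\epsilon/(2\Lambda),1]$, partition $\mathcal S$ by the common refinement of the classes of Lemma S1 at all dyadic precisions from $\eta$ to $1$. Let $\phi^{(\eta)}$ come from a fixed representative of the class of $(\phi,\psi)$, and put $\phi^{(2)}=\phi_0$.

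Telescoping writes $g$ as the sum of the links
$$a=\operatorname{clip}_{2C_0\eta}\big(\phi^{(\eta)}-\phi^{(2\eta)}\big),$$
a $C\ell/u$-Lipschitz function, and a function bounded by $C\epsilon/\Lambda$. Put the last two into $s_u$. Their bias is at most $C\ell\epsilon/\Lambda$.

The links at precision $\eta$ form a family $\mathcal A$ with
$$\|a\|_\infty\le C\eta,\qquad\int\Gamma_a\,\mathrm d\pi\le8\epsilon,\qquad \log|\mathcal A|+4\ell\le H:=C\ell^2u\eta^{-(d-1)/2}.$$
It suffices to split each $a\in\mathcal A$ as $r+s$ with $|\xi_v(r)|+|\operatorname{bias}_v(s)|\le C\ell^3\epsilon/\Lambda$.

We have $m_v\ge cm_u$. By Hoeffding's inequality, functions indexed by $\mathcal A$ and bounded by $Ct$ satisfy
$$\max|\xi_v|\le C\ell\epsilon/\Lambda\qquad\text{whenever}\qquad t^2u\eta^{-(d-1)/2}\le C\Lambda^{d-2}\Theta_u. \tag{S11}$$

**Step 3: $d\ge5$ or $\eta\le\delta$.** Take $r=a$ and apply (S11) with $t=\eta$. For $d\ge5$, its condition follows from $\eta\ge\epsilon/(2\Lambda)$. For $d=2,3,4$ we have $b=3,3,2$, respectively, and the condition follows from
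$$u\delta^{(5-d)/2}\le\Theta_u. \tag{S12}$$

From now on, $d\le4$ and $\eta>\delta$. Let $V_k(y)=\{q\in V:\|q-y\|\le k\delta\}$. Fix a partition of unity $(\chi_q)_{q\in V}$ on $\mathbb B$, with $\chi_q$ supported in $B(q,2\delta)$ and $C/\delta$-Lipschitz. For a function $\sigma$ on $V$, write $\tilde\sigma=\sum_q\sigma(q)\chi_q$.

If $\|Y-Z\|\le\delta/\Lambda$, then
$$|\tilde\sigma(Y)-\tilde\sigma(Z)|\le\frac C\Lambda\max_{q,q'\in V_3(Z)}|\sigma(q)-\sigma(q')|. \tag{S13}$$
Also $V_3(Z)\subset V_4(Y)$, the set $V_4(Y)$ has at most $C$ elements, and
$$\mathsf d(q,q')\le2\big(\epsilon+\min_z\Gamma(Z,z)\big)\qquad\text{for }q,q'\in V_4(Y). \tag{S14}$$
For $Z\sim\mu$, the right side has mean at most $18\epsilon$, whatever $\lambda$ is.

**Step 4: $d=2$ and $\eta>\epsilon u^4$.** For each $a$, apply Lemma S3 with $\lambda$ concentrated at $a$. Let $s$ be the mean of $\tilde\sigma_a$ over the random decomposition, and let $r=a-s$. By (S13) and (S14), the bias of $s$ is at most $C\ell^2\epsilon/\Lambda$.

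By (S8), $\|r\|_\infty\le C\ell\epsilon u^2$. Since $(\epsilon u^2)^2u\eta^{-1/2}\le\Theta_u$, applying (S11) to $r/\ell$ gives $|\xi_v(r)|\le C\ell^2\epsilon/\Lambda$.

**Step 5: the remaining links.** Now either $d\in\{3,4\}$, or $d=2$ and $\eta\le\epsilon u^4$. In these cases,
$$u\eta^{(3-d)/2}\le\Theta_u/\epsilon,\qquad A^2B(A)\le C\Theta_u\quad\text{for }\epsilon\le A\le C\epsilon u^d. \tag{S15}$$
The first inequality follows from the values of $b$. For the second, note that
$$A^2B(A)=\delta A^{(3-d)/2}+A\epsilon u^d,\qquad\Theta_u=(\epsilon u^d)^{(5-d)/2},\qquad\delta\le\epsilon u^d\le1.$$
The bound $A\le C\epsilon u^d$ handles both terms, except the first one when $d=4$. That term is at most $u\epsilon^{1/2}\le\Theta_u$.

Lemma S3 controls only an average over $\lambda$. To control all links at once we use exponential weights [18], much as Räcke does for tree decompositions [19]. For a decomposition (S8) and $k\in\{3,4\}$, define the cost
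$$\beta_k(a,y)=\max_{q,q'\in V_k(y)}|\sigma_a(q)-\sigma_a(q')|+\sum_A\frac\epsilon A\sum_{e\in E_A}|a[e]|\Big(\frac1{|E_A|}+\sum_{q\in V_k(y)}|f_e(q)|\Big).$$
For every $a$ and $y$, this is at most $\bar\beta:=C\ell^2\eta$.

Process the $u$-sample $(Y_t,Z_t)$, $t\le m=m_u$, of the first batch in order. At time $t$, draw a fresh decomposition from Lemma S3, using
$$\lambda_t(a)\propto\exp\Big(\sum_{j<t}\zeta_j(a)\Big).$$
Denote its costs by $\beta^t_k$, and put $\zeta_t(a)=\beta_4^t(a,Y_t)/\bar\beta\in[0,1]$.

Given the past, the mean of $\mathbb E_{\lambda_t}\zeta_t$ is at most $C\ell^2\epsilon/\bar\beta$, by Lemma S3 and (S14). Since $e^\zeta\le1+2\zeta$ on $[0,1]$, iteration gives
$$\mathbb E\sum_a\exp\Big(\sum_{t\le m}\zeta_t(a)\Big)\le|\mathcal A|\exp(Cm\ell^2\epsilon/\bar\beta).$$
By Markov's inequality, $\sum_t\zeta_t(a)\le H+Cm\ell^2\epsilon/\bar\beta$ for all $a$, outside an event of probability $N^{-4}$.

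Given the past and the $t$-th decomposition, the mean of $\zeta_t(a)$ is at least $\mu\beta^t_3(a,\cdot)/\bar\beta$. Since $e^{-\zeta}\le1-\zeta/2$ on $[0,1]$,
$$\mathbb E\exp\sum_t\Big(\frac{\mu\beta_3^t(a,\cdot)}{2\bar\beta}-\zeta_t(a)\Big)\le1.$$
Markov's inequality, a union bound and the first part of (S15) now give
$$\max_a\frac1m\sum_t\mu\beta_3^t(a,\cdot)\le C\ell^2\epsilon+\frac{4\bar\beta H}m\le C\ell^2\epsilon. \tag{S16}$$

Condition on the first batch and its decompositions. Set $s=m^{-1}\sum_t\tilde\sigma_a^t$ and $r=a-s$. By (S13) and (S16), the bias of $s$ is at most $C\ell^2\epsilon/\Lambda$.

The function $r$ is the sum of two parts. The first is $a-\sum_qa(y_q)\chi_q$, which is bounded by $14\delta$. It is covered by (S11) and (S12), because $\eta>\delta$.

The second part is the average over $t$ of $\sum_A\sum_ea[e]\tilde f_e$. Put $p_e=\int\sum_{q\in V_3(z)}|f_e(q)|\,\mu(\mathrm dz)$. This bounds the second moment of each $\tilde f_e(Y_i)$. There are at most $N^C$ triples $(t,A,e)$. Bernstein's inequality gives, simultaneously for all of them and with $\alpha=\epsilon/(\Lambda A)$,
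$$|\xi_v(\tilde f_e)|\le C\ell\Big(\alpha p_e+\frac1{\alpha m}\Big)\le\frac{C\ell}\Lambda\,\frac\epsilon A\Big(p_e+\frac1{|E_A|}\Big).$$
The last step uses (7) and the second part of (S15). Multiply by $|a[e]|$, sum over $A$ and $e$, and average over $t$. By (S16), the result is at most $C\ell^3\epsilon/\Lambda$. This proves (S10). ∎

### S2.2 Completion of the proof

Choose the initial net in $\Phi$ to be $1/(2N)$-dense in both coordinates, in the sup norm on $\mathbb B$. For every $x$, it contains a pair of regret at most $1/N$ for $(\mu_x,\hat\mu_x)$. All its pairs have regret at most $4$.

Fix $x$ and condition on the inputs. In a feasible phase, take the first $m_u$ eligible observations of a batch and put $Z_i=f(x,\omega_i)$. By Assumption 4.2, these form a $u$-sample for $\mu_x$. The same holds for $\hat\mu_x$, and different batches are independent.

Suppose that all pairs entering the phase have regret at most $4\epsilon$. Proposition S4 estimates their objectives, relative to a fixed pair, within $\epsilon/4$. The best pair then survives, and every survivor has regret at most $1/N+\epsilon\le2\epsilon$. This is the hypothesis for the next phase.

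Let $\epsilon(x)$ be the accuracy of the first infeasible phase, or $1/N$ if there is none. By induction, the regret $R_x$ of the output satisfies
$$\mathbb ER_x\le4\,\mathbb E\epsilon(x)+CN^{-2}.$$

Let $X\sim\nu$ be independent of a batch of size $N_0\ge cN/\ell$. For $r\le1$, divide $D$ into at most $Cr^{-n}$ cells of diameter at most $r$. Among the $N_0+1$ exchangeable inputs, at most $Cmr^{-n}$ lie in cells holding at most $m$ of them. Hence $X$ has fewer than $m$ neighbors within distance $r$ with probability at most $Cmr^{-n}/N_0$.

For every level,
$$\Theta_u\epsilon^{-2}(u\epsilon)^{-n}=u^{b-n}\epsilon^{-n-(d-1)/2}\le\epsilon^{-\kappa}.$$
Indeed, if $b\le n$, the maximum is at $u=1$. Otherwise $d\le4$, and substituting $u=\epsilon^{-1/d}$ gives $\epsilon^{-(n+2-n/d)}$.

Thus phase $\epsilon$ is infeasible at $X$ with probability at most $\ell^C\epsilon^{-\kappa}/N$. Since $\kappa\ge2$,
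$$\mathbb E\epsilon(X)\le\frac1N+\sum_{\epsilon\text{ dyadic}}\epsilon\min\Big\{1,\frac{\ell^C\epsilon^{-\kappa}}N\Big\}\le C\ell^CN^{-1/\kappa}.$$

Given the first half of the data and the auxiliary randomness, (4) is an average of bounded independent variables with mean $T-2\int R_x\,\nu(\mathrm dx)$. Therefore
$$\mathbb E|\widehat T-T|\le CN^{-1/2}+C\ell^CN^{-1/\kappa}\le C\ell^CN^{-1/\kappa}.$$

The weights $\lambda_t$ depend on the outputs only through finite sets, so the construction is measurable. Averaging over the auxiliary randomness gives a deterministic estimator with the same bound. ∎

## S3 Proof of Theorem 4.3(b)

Throughout, $\nu$ is uniform, and the $\hat Y_i$ have a fixed law and are independent of the other data. We prove one lower bound for each term in (5).

### S3.1 Moment matching

The following lemma uses the method of [20, 21].

**Lemma S5.** *Divide a probability space into $P$ blocks of equal mass. Let $k$ be a function with zero integral on each block and $|k|\le\tau\le1/2$. For $t\in[-1,1]^P$, consider the density equal to $1+t_jk$ on block $j$. Let $G$ be $\alpha$-Lipschitz on $[-1,1]$. Suppose that, for a fixed $C_1$ and all $s\in[0,1]$,*
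$$G(s)+G(-s)-2G(0)\ge\alpha\ell^{-C_1}s,\qquad N\tau^2\le P,\qquad N^{1/C_1}\le P\le N^{C_1}.$$
*Then every estimator of $P^{-1}\sum_jG(t_j)$ from $N$ draws has worst-case expected error at least $c\alpha\ell^{-2C_1-4}$.*

*Proof.* Let $m=\lceil\ell\rceil$. Let $p$ be a best uniform approximation to $G$ of degree at most $m$, with error $e$. Then $|p-G(0)|\le2\alpha$, so Markov's inequality for polynomials gives $|p''|\le2\alpha m^4$. Hence
$$\alpha\ell^{-C_1}s\le4e+2\alpha m^4s^2.$$
Taking $s=\ell^{-C_1}/(4m^4)$ gives $e\ge\alpha\ell^{-2C_1}/(32m^4)$.

By the duality for best approximation, there are two probability laws on $[-1,1]$ with equal moments up to order $m$ whose means of $G$ differ by $2e$. Draw the $t_j$ independently from one law or the other.

Condition on the block labels of the observations, whose law does not depend on $t$. If block $j$ receives $n_j$ observations, expand the product of their densities. Products of $k$ over distinct subsets are orthogonal. The squared $L^2$ distance between the two mixture densities is therefore at most
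$$4\sum_{i>m}\binom{n_j}i\tau^{2i}.$$
Since $\mathbb E\binom{n_j}i\le(N/P)^i/i!$, this has mean at most $4/m!$. The total variation distance between the full mixtures is thus at most $P/\sqrt{m!}=o(1)$.

Under either prior, the target has standard deviation at most $\alpha/\sqrt P=o(e)$. An estimator with worst-case error less than a small multiple of $e$ would distinguish the two mixtures, which is impossible. ∎

### S3.2 The exponent $n+2-n/d$

We build a finite version of Whitney's arc [10] that is compatible with the quadratic cost.

**Lemma S6.** *Let $d,J\ge2$ and $\delta=2^{-(d-1)J}$. There are a multiple $K$ of $3$ with $K\asymp2^{dJ}$, points $y_i,z_i\in\mathbb B$, and numbers $\varphi_i,g_i$, for $i\le K$, such that $\|y_{i+1}-y_i\|\le\delta$ and*
$$\varphi_i-\varphi_j-z_j\cdot(y_i-y_j)\ge\theta|g_i-g_j|,\qquad\theta=cJ^{-3}. \tag{S17}$$
*The sequence $g_i$ is constant on the first third of the indices and on the last third. These two values differ by at least $1/2$.*

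*Proof.* Put $\varrho=2^{-(d-1)}(1-1/J)$, so that $1-2\varrho\ge1/J$.

**Boxes and bridges.** Build a binary tree of boxes with root $[0,1]^d$. A box at depth $dk+j-1$, with $0\le k<J$ and $1\le j\le d$, has *generation $k$*. Its $j$-th side has length $\varrho^k$. Its two children keep the lowest and the highest subinterval of length $\varrho^{k+1}$ of that side.

The *bridge* of a box is the segment from the top corner of its lower child to the bottom corner of its upper child. Top and bottom refer to the coordinatewise order.

Order the $2^{dJ}-1$ bridges recursively: first those within the lower child, then the bridge of the box, then those within the upper child. Put $g=i2^{-dJ}$ on the $i$-th bridge. The end of one bridge and the start of the next are opposite corners of a cube of side $\varrho^J\le\delta$. The total length of the bridges is at most $C\sum_{k<J}(2^d\varrho)^k\le C2^J$.

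**Separation.** Let $y,y'$ lie on different bridges. We claim that for some $k<J$, one of them lies in a box of generation $k$, and
$$|g(y)-g(y')|\le2^{-dk},\qquad\|y-y'\|\ge c\varrho^k/J. \tag{S18}$$
Let $R$ be the smallest box whose subtree contains both bridges. If they belong to different children, take $k$ to be the generation of $R$.

Otherwise, by symmetry, we may assume that $y$ lies on the bridge of $R$ and that $y'$ belongs to the lower child. Let $p$ be the top corner of that child. In the coordinate along which $R$ splits, $y$ exceeds $p$ by at least $\|y-p\|/(\sqrt dJ)$, while $y'$ does not exceed $p$. Hence
$$\|y'-p\|\le(1+\sqrt dJ)\|y-y'\|.$$

Let $R'$ be the smallest box with top corner $p$ whose subtree contains the bridge of $y'$, and let $k$ be its generation. The point $y'$ lies on the bridge of $R'$ or in its lower child, so $\|y'-p\|\ge\varrho^{k+1}$. The bridges within $R'$ immediately precede the bridge of $R$, so $|g(y)-g(y')|\le2^{-dk}$. This proves (S18).

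**The potential.** Boxes of generation $k$ lie in $\mathcal C_k^d$, where $\mathcal C_k$ is a union of $2^k$ intervals of length $\varrho^k$. Define $\varphi(y)=\sum_j\varphi_*(y^{(j)})$, a sum over coordinates, by $\varphi_*'(-\infty)=0$ and
$$\varphi_*''=\frac1J\sum_{k<J}(2\varrho)^{-k}\,\mathbf 1\{\operatorname{dist}(\cdot,\mathcal C_k)\le\varrho^k\}.$$
Then $0\le\varphi_*'\le3$. Within distance $\varrho^k$ of a box of generation $k$, the function $\varphi$ is strongly convex with constant $J^{-1}(2\varrho)^{-k}$. Together with (S18), this gives, for either order of $y,y'$,
$$\varphi(y)-\varphi(y')-\nabla\varphi(y')\cdot(y-y')\ge cJ^{-3}(\varrho/2)^k\ge cJ^{-3}|g(y)-g(y')|.$$
For two points on one bridge, the outer inequality holds by convexity.

Place points in order along the bridges, including their endpoints, with spacing at most $\delta$. Their number is of order $2^{dJ}$. Repeat the first and last points until each fills a third of the list. Record $z_i=\nabla\varphi(y_i)$, $\varphi_i=\varphi(y_i)$ and $g_i=g(y_i)$. Finally, divide $y_i$ and $z_i$ by $3\sqrt d$, and $\varphi_i$ by $9d$. ∎

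Let $\hat\mu$ be the empirical law of $z_1,\dots,z_K$. Let $\gamma:[0,1]\to\mathbb B$ be piecewise linear with $\gamma(0)=y_1$ and $\gamma(i/K)=y_i$. It is $K\delta$-Lipschitz. Put
$$\tau=1/K,\qquad k(s)=\tau(\mathbf 1_{s>2/3}-\mathbf 1_{s\le1/3}).$$
Let $S_t$ be the quantile function of the density $1+tk$ on $[0,1]$. Then $|S_t-S_{t'}|\le\tau|t-t'|$.

Divide $D$ into $P$ equal cubes of side $\Delta\asymp\delta$, with $\Delta/\delta$ sufficiently large. Give each cube $Q$ a parameter $t_Q\in[-1,1]$. For $x\in Q$, put
$$\beta=8\operatorname{dist}_\infty(x,\partial Q)/\Delta,\qquad\beta_1=\min\{\beta,1\},\qquad\beta_2=\min\{(\beta-1)_+,1\}.$$
With $\omega$ uniform on $(0,1)$, define
$$f(x,\omega)=\gamma\big((1-\beta_2)S+\beta_2\lceil KS\rceil/K\big),\qquad S=S_{t_Q\beta_1}(\omega).$$
This equals $\gamma(\omega)$ on all cube boundaries. Within a cube, $S$ varies with $x$ only where $\beta_2=0$. Hence $f(\cdot,\omega)$ is Lipschitz with constant $C\delta/\Delta\le1$.

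The pair $(X,S)$ has density $1+t_Q\beta_1(x)k(s)$, and the output is a fixed function of this pair. Moreover, $T=P^{-1}\sum_QG(t_Q)$, where $G(t)$ is the average of $W_2^2(\mu_x,\hat\mu)$ over a cube with parameter $t$.

The law $\mu_x$ is affine in $t$ and changes by at most $\tau|t-t'|$ in total variation. So each integrand is convex and $4\tau$-Lipschitz in $t$.

On the set $\{\beta\ge2\}$, which is a fraction $2^{-n}$ of the cube, the output law is
$$\mu^t=\frac1K\sum_i\big(1+tk(i/K)\big)\delta_{y_i}.$$
By (S17), for either sign,
$$y_i\cdot z_j\le(\varphi_i\mp\theta g_i)+(y_j\cdot z_j-\varphi_j\pm\theta g_j),$$
with equality when $i=j$. Consequently,
$$W_2^2(\mu^t,\hat\mu)\ge W_2^2(\mu^0,\hat\mu)+\frac tK\sum_ik(i/K)\big(\|y_i\|^2-2\varphi_i\pm2\theta g_i\big).$$
Use opposite signs for $t$ and $-t$, and use convexity on the rest of the cube. This gives
$$G(t)+G(-t)-2G(0)\ge c\theta\tau|t|.$$

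Choose the least $J$ with $PK^2\ge N$. Since $P\asymp K^{n(d-1)/d}$, we have $K\asymp N^{1/(n+2-n/d)}$ and $J\le C\ell$. Lemma S5 gives the lower bound $c\ell^{-C}N^{-1/(n+2-n/d)}$ for $d\ge2$.

For $d=1$ this exponent equals $2$. Take $\hat Y=0$ and $Y\sim\operatorname{Bernoulli}(p)$, independent of $X$. Then $T=p$, and the usual two-point bound gives $cN^{-1/2}$.

### S3.3 The exponent $n+(d-1)/2$

Let $\delta=c_0N^{-1/(n+(d-1)/2)}$ with $c_0$ small. Choose $K\asymp\delta^{-(d-1)/2}$ unit vectors $v_j$ with $1-v_i\cdot v_j\ge16\delta$ for $i\ne j$. Let $\hat\mu$ be uniform on the points $v_j/2$ and $v_j$.

Divide $D$ into equal cubes of side comparable to $\delta$. Let $h(x)$ be the minimum of $\delta$ and the $|\cdot|_x$-distance from $x$ to the cube boundaries. Its average $\bar h$ over a cube is comparable to $\delta$.

Let $\omega=(j,\omega')$ be uniform on $\{1,\dots,K\}\times[-1,1]$. Given parameters $t_{Q,j}\in[-1,1]$, put
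$$f(x,\omega)=\big(\tfrac12+\sigma h(x)\big)v_j,\qquad\sigma=\operatorname{sign}(t_{Q,j}/2-\omega'),\qquad x\in Q.$$
This function is $1$-Lipschitz in $x$.

An optimal coupling maximizes the mean of $y\cdot z-\|z\|/2$. This quantity is at least $-\delta$ when $y,z$ lie on the same ray, and at most $-\delta$ otherwise. Each ray has equal source and target mass, so some optimal coupling stays within rays.

The cost per unit mass on ray $j$ is $\frac18+h^2-\frac h2+\frac h2(-t_{Q,j})_+$. Hence $T$ is the average over $(Q,j)$ of $G(t_{Q,j})$, where
$$G(t)=\text{const}+\tfrac12\bar h\,(-t)_+.$$

The data are a fixed function of $(X,j,\sigma)$, whose density relative to the uniform law is $1+t_{Q,j}\sigma/2$. For small $c_0$, the number $P$ of blocks $(Q,j)$ satisfies $N\le P\le CN$. Lemma S5 gives the lower bound $c\ell^{-C}\delta$. This completes the proof of Theorem 4.3(b). ∎

## S4 Proof of Theorem 4.4

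We use the standard decomposition of a comonotone sum [22]. Fix $x$, and let $Q,\hat Q$ be the quantile functions of $\mu_x,\hat\mu_x$. Since $\int_{-2}^2|v-s|\,\mathrm ds=v^2+4$ for $|v|\le2$,
$$W_2^2(\mu_x,\hat\mu_x)=4+2\int_0^1(Q^2+\hat Q^2)\,\mathrm dt-\int_{-2}^2\int_0^1|Q+\hat Q-s|\,\mathrm dt\,\mathrm ds.$$

For every $p$, we have $|Q+\hat Q-s|\le|Q-p|+|s-\hat Q-p|$. Equality holds when $p$ lies between $Q(t)$ and $s-\hat Q(t)$. One of these endpoints is nondecreasing in $t$ and the other is nonincreasing. The intervals between them therefore meet pairwise, and so have a common point. Thus
$$\int_0^1|Q+\hat Q-s|\,\mathrm dt=\min_p\Big(\int|y-p|\,\mu_x(\mathrm dy)+\int|s-z-p|\,\hat\mu_x(\mathrm dz)\Big).$$

The minimum is attained at the lower median of the equal mixture of the laws of $f(x,\omega)$ and $s-\hat f(x,\hat\omega)$. Changing $x$ to $x'$ moves both variables by at most $|x-x'|_x$. As a function of $x$, this median therefore belongs to $\mathcal L$.

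It follows that $T$ equals (6) with the sample means replaced by expectations. For each $s$, the error in the minimum is at most the uniform deviation of the sample means over $\mathcal L$. The functions involved are bounded and have sup-norm metric entropy at most $C\eta^{-n}$. Dudley's entropy bound gives
$$\mathbb E|\widehat T-T|\le\frac C{\sqrt N}+C\inf_{0\le r\le1}\Big(r+\frac1{\sqrt N}\int_r^1\eta^{-n/2}\,\mathrm d\eta\Big).$$
Taking $r=N^{-1/n}$ proves the three bounds. ∎

## S5 Proof of Proposition 4.5

Let $\nu$ be uniform, and let $X,\omega,\hat\omega$ be independent. Put $\gamma=2/\max\{d,4\}$ and $\delta_*=N^{-1/(n+1/\gamma)}$. We must find models with error at least $c\delta_*$.

**Small radii: $\delta\le\delta_*$.** Let both models have the same law, independent of $x$, so that $T=0$. Use the uniform law on $\{\pm e_1\}$ if $d\le4$, and on $\mathbb B$ if $d\ge5$.

Two independent samples of size $m$ have expected squared $W_2$ distance at least $cm^{-\gamma}$. For $d\le4$, the squared distance is four times the absolute difference of two binomial frequencies. For $d\ge5$, each point of one sample is at distance at least $cm^{-1/d}$ from the other sample with probability at least $1/2$.

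By Jensen's inequality,
$$\mathbb ET^{\rm loc}_\delta\ge c(1+CN\delta^n)^{-\gamma}\ge c\delta_*.$$

**Large radii: $\delta>\delta_*$.** Let $f=c_0x^{(1)}e_1$ with $c_0$ small. Compare the surrogate $\hat f=0$ with the surrogate that is uniform on $\{\pm e_1\}$. The two values of $T$ differ by exactly $1$. In each neighborhood, the two losses differ by $1-2\mathcal R$, where $\mathcal R$ is the largest mean of $y\cdot\hat y$ over matchings for the second surrogate.

With probability at least $1/2$, a neighborhood contains at least three observations. Pair up its observations other than the center, and match monotonically within each pair. Match each unpaired output to its own surrogate output, which contributes zero in expectation.

A pair with inputs $x,x'$ contributes $c_0|x^{(1)}-x'^{(1)}|/2$ in expectation to the sum of products. These inputs are independent and uniform on the neighborhood, so
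$$\mathbb E\mathcal R\ge c\min\{\delta,1\}\ge c\delta_*.$$
The local loss therefore has absolute bias at least $c\delta_*$ for one of the two surrogates. ∎
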